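# On the Threshold for Zero-Cost Sub-Tree Scheduling in Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a complete graph on $n$ vertices in which every edge has weight zero in at least one of $s$ time slots, we ask whether the sub-tree scheduling problem must have a solution of value zero. Equivalently, we ask whether every $s$-edge-coloured $K_n$ can be partitioned into monochromatic trees of distinct colours. Haxell and Kohayakawa proved that this holds for all $n\ge n_0(s)$, and the best known bound on $n_0(s)$ was factorial in $s$. We show that $n_0(s)=2^{s+\Theta(\log s)}$. We also show that two trees per colour suffice once $n\ge Cs^{10}$, where $C$ is an absolute constant. For every $n$, one tree per colour covers all but $2s^2$ vertices, and this is tight up to a constant factor when $s$ is large and $s^2\le n\le 2^{s/2}$.

## 1 Introduction

The sensors of a wireless network can save energy by working in turns. In the *sub-tree scheduling problem for wireless sensor networks with partial coverage* (STSWSN-PC) of Adasme [1], one is given a graph on $n$ vertices and nonnegative edge weights $w^1,\dots,w^s$, one vector for each of $s\le n$ time slots. The vertices must be partitioned into non-empty trees $T_1,\dots,T_s$ so that $\sum_i w^i(T_i)$ is minimum.

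Barbato and Bianchessi [4] proved that the problem is NP-hard for every fixed $s\ge2$, and they began a search for tractable structured inputs. Their hard instances for fixed $s$ have two notable features. The graph is a clique with pendant vertices, and every edge is *free*, that is, of weight zero, in some slot. We study what happens on the clique alone. If every pair of sensors can communicate for free at some time, can the whole network be scheduled for free?

Colour each edge with a slot in which it is free, and let $G_i$ be the graph of colour $i$. A *schedule* is a family of vertex-disjoint trees $T_i\subseteq G_i$, $i=1,\dots,s$. A tree may be empty, and a single vertex is a tree of any colour. A schedule is *complete* if it covers every vertex. In a *two-period schedule*, two trees of each colour are allowed.

Since $n\ge s$, empty slots can be filled by detaching leaves, so a complete schedule gives a solution of value zero. Conversely, a colouring defines $0/1$ weights whose optimum is zero only if a complete schedule exists. For arbitrary weights one may colour each edge with its cheapest slot. A complete schedule then operates each of its links at the best time for that link.

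Let $n_0(s)$ be the least positive integer such that, for all $n\ge n_0(s)$, every $s$-colouring of the edges of $K_n$ has a complete schedule. Motivated by a conjecture of Erdős, Gyárfás and Pyber [9], Haxell and Kohayakawa [10] proved that $n_0(s)=O(s^4\,s!\log s)$. Bal and DeBiasio [3] improved this to $O(s^2\,s!\log s)$. DeBiasio, Kamel, McCourt and Sheats [8] explained why that approach cannot give an essentially better bound. We know of no earlier example showing that $n$ has to be large.

We determine $n_0(s)$ up to a factor polynomial in $s$. For an absolute constant $C$ and all sufficiently large $s$,
$$
s\,2^{s-5}<n_0(s)\le C s^{10}\,2^s .
$$
Unlike the trees in [3, 10], which have radius at most two, ours come with no bound on the radius. Our lower bounds rely on the colours of the trees being distinct.

In Section 2 we prove the lower bound. We also show that complete schedules may fail to exist for every $n$ with $s^2\le n\le\gamma2^s$, where $\gamma>0$ is a constant. In Section 3 we show that some schedule always misses at most $2s^2$ vertices. In Section 4 we prove the upper bound, and we show that two periods suffice for $n\ge Cs^{10}$. Hence the worst-case number of periods is exactly two for $Cs^{10}\le n\le\gamma 2^s$. Section 5 gives a randomized algorithm.

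Throughout, $s\ge2$, logarithms are in base 2, and $[m]=\{1,\dots,m\}$. We write $W+u$ for $W\cup\{u\}$. A vertex set *dominates* its own vertices and their neighbours.

## 2 Uncovered sensors when the network is below the threshold

Both constructions of this section start from the binary cube, which Bal and DeBiasio [3] used for graphs of large minimum degree. In their setting antipodal words are non-adjacent. Here the edges between antipodal words are present, and we must prevent a schedule from exploiting them.

Let $1\le d<s$. We call $1,\dots,d$ the *coordinate colours* and the other $s-d$ colours the *extra colours*. Partition the vertices into sets $Q_a$, $a\in\{0,1\}^d$. We say that the vertices of $Q_a$ have *word* $a$, and we write $\bar a$ for the complement of $a$. A colouring is *cubical* if:

- every edge between $Q_a$ and $Q_{\bar a}$ has an extra colour;
- every other edge is coloured with a coordinate in which the words of its ends agree.

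**Observation 1.** *For every schedule of a cubical colouring there is a word $y$ such that, for each $i\in[d]$, all vertices of $T_i$ have $i$-th letter $y_i$. In particular, $Q_{\bar y}$ meets only trees of extra colours. Each tree of an extra colour lies inside one set $Q_a\cup Q_{\bar a}$.*

*Proof.* The $i$-th letter is constant along edges of colour $i$. If $T_i$ is empty, choose $y_i$ arbitrarily. Edges of extra colours join only antipodal words. ∎

For the first construction, let $s\ge5124$ and choose $f\in\{3,4\}$ so that $d=s-f$ is odd. A word is *even* or *odd* according to its number of ones, so $a$ and $\bar a$ have opposite parities. Put
$$
Q_a=\begin{cases}\{a\}\times[d]&\text{if $a$ is even,}\\ \{a\}\times[f+1]&\text{if $a$ is odd.}\end{cases}
$$
For even $a$, we call $i$ the *private colour* of the vertex $(a,i)$. Vertices with odd words have no private colour.

Let $\mathcal G$ be the set of maps from $[f+1]$ to the $f$ extra colours that take each value at most twice. Since $d\ge(f+1)f^{f+1}$, we can choose $g_1,\dots,g_d\in\mathcal G$ so that each member of $\mathcal G$ occurs at least $f+1$ times.

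Given an edge, let $S$ be the set of coordinates in which the words of its ends agree. We colour the edge as follows.

1. If $S=\emptyset$, the edge joins $(a,i)$ to $(\bar a,j)$ for some even $a$. It receives colour $g_i(j)$.
2. If $|S|=1$, it receives the colour in $S$.
3. If $|S|\ge2$, it receives a colour in $S$ that is private for neither end.

The third rule can always be applied. Indeed, if both ends have a private colour, then both words are even, so $|S|$ is odd and hence at least 3. The resulting colouring is cubical.

**Proposition 1.** *This colouring has no complete schedule. Hence $n_0(s)>(s+1)2^{s-5}$ for $s\ge5124$.*

*Proof.* The number of vertices is $2^{d-1}(d+f+1)\ge(s+1)2^{s-5}$. Suppose that a complete schedule exists, and let $y$ be given by Observation 1.

Assume first that $y$ is odd. For each $j\in[f+1]$, if $(y,j)$ lies in a tree of an extra colour, call that colour *forbidden* for $j$. We choose greedily a map $g\in\mathcal G$ that avoids all forbidden colours. This is possible because each step excludes at most $1+\lfloor f/2\rfloor<f$ colours.

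A vertex $(\bar y,i)$ with $g_i=g$ must lie in a tree of an extra colour. By the choice of $g$, no edge of such a tree is incident with it, so it is a one-vertex tree. There are at least $f+1$ such vertices and only $f$ extra colours, a contradiction.

Assume now that $y$ is even. We show that the schedule needs more than $d$ vertices of $Q_y$.

The $f+1$ vertices of $Q_{\bar y}$ are covered by trees of extra colours. Suppose that $t$ trees meet $Q_{\bar y}$ and that together they contain $b$ vertices of $Q_y$. They have $f+1+b-t$ edges. Each of these edges has an end in $Q_y$, and each such end has degree at most 2 in its tree. Thus $f+1+b-t\le2b$, that is,
$$
b\ge f+1-t .
$$

For $i\in[d]$, let $a^i$ be the word that agrees with $y$ only in coordinate $i$. These words are even, distinct, and different from $y$. The remaining $f-t$ trees of extra colours meet at most $f-t$ of the sets $Q_{a^i}$. For each of the other indices $i$, of which there are at least $d-f+t$, the whole of $Q_{a^i}$ lies in $T_i$.

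For such an $i$, the vertex $(a^i,i)$ has a neighbour in $T_i$. As $i$ is its private colour, the edge to this neighbour was coloured by the second rule. Hence the neighbour has word $y$, and $T_i$ contains a vertex of $Q_y$. Since the trees are disjoint,
$$
d=|Q_y|\ge b+(d-f+t)\ge d+1,
$$
a contradiction. ∎

The second construction works for a whole range of values of $n$ and leaves many vertices uncovered. It places the following bipartite graphs between antipodal words.

**Lemma 1.** *There are constants $h_0$ and $\gamma_0>0$ with the following property. For all integers $h\ge h_0$ and $h^2/16\le\nu\le h^2/3$, some complete bipartite graph on $\nu$ vertices has a $2h$-colouring in which every schedule misses at least $\gamma_0h^2$ vertices on each side.*

*Proof.* Let $m=\lfloor 3h/4\rfloor$. Split the $\nu$ vertices as evenly as possible into $4m$ *classes*. For large $h$, each class has between $h/50$ and $h/8$ vertices. Arrange the classes in four groups $V_0,\dots,V_3$ of $m$ classes each, with indices taken modulo 4. The *even side* is $V_0\cup V_2$ and the *odd side* is $V_1\cup V_3$. Take two disjoint palettes $P_0=P_2$ and $P_1=P_3$ of $h$ colours each.

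Each $u\in V_j$ independently chooses a uniformly random injection $\pi_u$ from the classes of $V_{j+1}$ to $P_{j+1}$. All edges from $u$ to a class $A$ of $V_{j+1}$ receive colour $\pi_u(A)$. By symmetry, it suffices to show that the claim holds for the even side with probability $1-o(1)$.

Consider any schedule. A vertex of the odd side sends each colour of $P_0$ to at most one class. So a tree whose colour is in $P_0$ meets at most one class of the even side. At least $2m-h\ge h/3$ such classes therefore avoid all these trees.

Likewise, a tree of colour $c\in P_1$ with at least one edge meets exactly one class $A$ of the odd side. Its vertices $u$ on the even side satisfy $\pi_u(A)=c$. Let $\Gamma(A)$ be the set of colours of the trees associated with $A$ in this way. The sets $\Gamma(A)$ are disjoint subsets of $P_1$. Because the trees are vertex-disjoint, $|\Gamma(A)|\le|A|\le h/8$.

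Define a *pattern* to be a set of at least $h/3$ classes of the even side, together with disjoint sets $\Gamma(A)\subseteq P_1$ of size at most $h/8$, one for each class $A$ of the odd side. There are at most $2^{2m}(2m+1)^h=e^{O(h\log h)}$ patterns. A vertex $u$ in one of the chosen classes *escapes* the pattern if $\pi_u(A)\notin\Gamma(A)$ for all $A$ in the domain of $\pi_u$.

Fix a pattern and reveal the values of $\pi_u$ one at a time. Each is uniform among at least $h/4$ colours. Since $1-x\ge4^{-x}$ for $0\le x\le1/2$, the vertex $u$ escapes with probability at least
$$
\prod_A\Bigl(1-\frac{4|\Gamma(A)|}{h}\Bigr)\ge4^{-4}.
$$
The chosen classes contain at least $h^2/150$ vertices, and these escape independently. By Chernoff's inequality, at least $h^2/10^5$ of them escape, except with probability $e^{-\Omega(h^2)}$.

With probability $1-o(1)$ this holds for all patterns at once. A vertex that escapes the pattern of a schedule can be covered only by a one-vertex tree with a colour in $P_1$. So every schedule misses at least $h^2/10^5-h$ vertices of the even side. ∎

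**Proposition 2.** *There is a constant $\gamma\in(0,1)$ such that, whenever $s^2\le n\le\gamma2^s$, some $s$-colouring of $K_n$ forces every schedule to miss at least $\gamma(s-\log n)^2>0$ vertices.*

*Proof.* We may assume that $h_0$ is a large integer. Let $h_0\le h<s/2$ and $d=s-2h$. For each of the $2^{d-1}$ antipodal pairs of words, let $Q_a$ and $Q_{\bar a}$ be the sides of a graph from Lemma 1, coloured with the extra colours. Extend this to a cubical colouring. By Observation 1, every schedule misses at least $\gamma_0h^2$ vertices of $Q_{\bar y}$.

The number of vertices can be any integer in
$$
I_h=\bigl[\,2^{s-2h-1}\lceil h^2/16\rceil,\ 2^{s-2h-1}\lfloor h^2/3\rfloor\,\bigr].
$$
The upper end of $I_{h+1}$ is at least the lower end of $I_h$. The lower end of the last interval is at most $s^2$, and the upper end of $I_{h_0}$ is at least $2^{s-2h_0}$. Hence every $n$ with $s^2\le n\le2^{s-2h_0}$ lies in some $I_h$.

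For this $h$ we have $n\ge2^{s-2h}$, so $h\ge(s-\log n)/2$. Take $\gamma=\min\{4^{-h_0},\gamma_0/4\}$. ∎

## 3 Partial coverage when the number of sensors is arbitrary

To build a schedule it is enough to find disjoint connected cores.

**Observation 2.** *Let $K_1,\dots,K_m$ be disjoint vertex sets, where $K_j$ is empty or connected in colour $i_j$. Then there are disjoint trees of colours $i_1,\dots,i_m$ that cover every vertex dominated by some $K_j$ in colour $i_j$.*

*Proof.* Take a spanning tree of each $K_j$. Attach every dominated vertex outside $\bigcup_jK_j$ as a leaf to one set that dominates it. ∎

We find the cores by sampling vertices. The next lemma is a vertex version of the sampling lemma of Karger, Klein and Tarjan [12], with a proof in the spirit of Chan's backwards analysis [7].

Let $H$ be a graph whose vertices are linearly ordered. For each $U\subseteq V(H)$, fix a breadth-first spanning forest $F(U)$ of $H[U]$ in which every component is rooted at its first vertex. Adjacent vertices have depths differing by at most one, so
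$$
\text{if $uv$ is an edge of $H[U]$ and $v$ is an ancestor of $u$, then $v$ is the parent of $u$.}\tag{1}
$$

Let $W$ contain each vertex $v$ independently with probability $p_v>0$. For adjacent $u$ and $v$, write $u\to v$ if $v$ is the parent of $u$ in $F(W+u+v)$. The edge $uv$ is *split* if $u\to v$ or $v\to u$.

The *label* of $u$ is the first vertex of $W$ in the component of $u$ in $H[W+u]$, if there is one. All vertices with label $\rho$ are dominated by the component of $\rho$ in $H[W]$.

**Lemma 2.** *(a) For every vertex $u$, we have $\sum_v p_v\Pr[u\to v]\le1$, where $v$ ranges over the neighbours of $u$.*

*(b) If an edge is not split, then both its ends have labels, and the labels are equal.*

*Proof.* (a) The term $p_v\Pr[u\to v]$ is the probability that $v\in W$ and $v$ is the parent of $u$ in $F(W+u)$. For different $v$ these events are disjoint.

(b) Let $uv$ be the edge, and let $\rho$ be the root of the tree of $F(W+u+v)$ that contains $u$ and $v$. By (1), neither of $u,v$ is an ancestor of the other. Hence $\rho\notin\{u,v\}$, and the tree paths from $u$ and from $v$ to $\rho$ lie in $W+u$ and $W+v$, respectively. As $\rho$ is the first vertex of its component of $H[W+u+v]$, it is the label of both ends. ∎

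**Proposition 3.** *For every $n$, every $s$-colouring of $K_n$ has a schedule that misses at most $2s^2$ vertices.*

*Proof.* Put each vertex independently into one of $W_1,\dots,W_s$, chosen uniformly. Apply Lemma 2 to each pair $(G_i,W_i)$. The expected number of split edges is at most $sn$ in each colour. So for some outcome there are at most $s^2n$ split edges, and some vertex $v$ is incident with at most $2s^2$ of them.

If all edges at $v$ are split, then $n-1\le2s^2$ and the tree $\{v\}$ suffices. Otherwise, let $K_i$ be the component of $G_i[W_i]$ that contains the label of $v$ in colour $i$, or the empty set if there is no such label. If $uv$ has colour $i$ and is not split, then $K_i$ dominates both $u$ and $v$ in $G_i$. Observation 2 gives the schedule. ∎

By Proposition 2, this bound is tight up to a constant factor when $s$ is large and $s^2\le n\le2^{s/2}$.

## 4 Full coverage when the network is large

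We first divide each colour into pieces that stay connected under sampling. We then show that, for most vertices $v$, one schedule covers all pieces through $v$ together with a prescribed small set $X$. Finally, a rank argument shows that, for a suitable $X$ and most $v$, nothing else remains to be covered.

A graph on a vertex set $Y$ with $|Y|\ge2$ is a *$k$-expander* if at least $k|A|$ edges leave every set $A\subseteq Y$ with $|A|\le|Y|/2$. Such a graph has more than $k$ vertices. If $k\ge s+1$, deleting at most $s$ vertices leaves a $(k-s)$-expander. The following decomposition is standard; see for example [11].

**Lemma 3.** *For every $k>0$, every graph on $n$ vertices has vertex-disjoint induced $k$-expanders that contain all but at most $kn\log n$ of its edges.*

*Proof.* Start with a single part. While some part with at least two vertices does not induce a $k$-expander, split off a violating set $A$. Charge the separated edges to the vertices of $A$, at most $k$ to each. A vertex is charged only when its part at least halves, hence at most $\log n$ times. ∎

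The next lemma is an analogue, for edge expansion, of the sampling theorem of Censor-Hillel et al. [6] for vertex connectivity. A *$p$-random set* contains each vertex independently with probability $p$.

**Lemma 4.** *In a $k$-expander on $Y$, a $p$-random set contains a connected dominating set with probability at least $1-|Y|\,2^{-\lfloor kp/8\rfloor}$.*

*Proof.* Let $t=\lfloor kp/8\rfloor$. We may assume $t\ge1$. Put $p'=p/t$, so that $kp'\ge8$. By monotonicity, it suffices to consider the union of independent $p'$-random sets $W^1,\dots,W^t$.

Let $a_j$ be the least number of vertices left undominated by a connected or empty subset of $W^1\cup\dots\cup W^j$. Thus $a_0=|Y|$. We show that, given the first $j-1$ sets, the expectation of $a_j$ is at most $a_{j-1}/2$. The lemma then follows from Markov's inequality.

Suppose that $a_{j-1}>|Y|/2$. Partition $Y$ according to the labels defined by $W^j$, with each unlabelled vertex forming its own part. Let $b$ be the number of edges between different parts. Lemma 2 gives $\mathbb E\,b\le|Y|/p'$.

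Let $B$ be the union of the parts of size at most $|Y|/2$. By expansion, $k|B|\le2b$. The set $Y\setminus B$ is either empty or a single part with a common label, so $a_j\le|B|$. Therefore
$$
\mathbb E\,a_j\le \frac{2|Y|}{kp'}\le\frac{|Y|}4\le\frac{a_{j-1}}2 .
$$

Suppose instead that $a_{j-1}\le|Y|/2$. Let $K$ attain $a_{j-1}$, and let $A$ be the set it leaves undominated. Contract $K$ to a vertex $\kappa$, placed first in the order. Apply Lemma 2 to the contracted graph and the set $(W^j\setminus K)+\kappa$, in which $p_\kappa=1$.

Let $B$ be the set of vertices that do not have label $\kappa$. Then $B\subseteq A$ and $a_j\le|B|$. At least $k|B|$ edges leave $B$. None of them meets $K$, and all are split by Lemma 2(b).

Write such an edge as $u\to v$. Then $v\neq\kappa$, so $u$ is not adjacent to the root $\kappa$, which means that $u\in A$. Lemma 2(a) now gives $k\,\mathbb E|B|\le|A|/p'$. Hence $\mathbb E\,a_j\le a_{j-1}/8$. ∎

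We also need to reach vertices that may belong to no expander.

**Lemma 5.** *Let $H$ be a graph with a set $Z$ of terminals. Let $W$ contain each terminal with probability $q>0$ and each other vertex with probability $p>0$, independently. For every $v\notin Z$ that has a terminal neighbour, choose one such neighbour $z(v)$ uniformly and independently of $W$. Say that $v$ fails if some terminal neighbour of $v$ is not joined to $z(v)$ by a path with all interior vertices in $W$. Then the expected number of vertices that fail is at most $2|Z|/(pq)$.*

*Proof.* Let $u\ne z$ be terminal neighbours of $v$, and consider $F(W+u+v+z)$. If $v$ is the parent of neither $u$ nor $z$, then by (1) it is an ancestor of neither. In that case the forest path from $u$ to $z$ avoids $v$, and its interior lies in $W$.

The probability that $v$ is the parent of $u$ in this forest is $\Pr[u\to v\mid z\in W]$, which is at most $\Pr[u\to v]/q$. The same holds with $u$ and $z$ exchanged. Writing $Z_v$ for the set of terminal neighbours of $v$, we obtain
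$$
\Pr[v\text{ fails}]\le\frac1{|Z_v|}\sum_{z\in Z_v}\ \sum_{u\in Z_v\setminus\{z\}}\frac{\Pr[u\to v]+\Pr[z\to v]}{q}\le\frac2q\sum_{u\in Z_v}\Pr[u\to v].
$$
Sum over $v$ and apply Lemma 2(a) to each $u\in Z$. ∎

Now fix an $s$-colouring of the complete graph on $V$, where $|V|=n$, and set
$$
M=10^4s^4,\qquad k=M+100s\log n,\qquad \omega=sk\log n,\qquad \Delta=2\omega M .
$$
Apply Lemma 3 to every $G_i$. We call the vertex sets of the resulting expanders the *pieces* of colour $i$. Each colour has at most $n/M$ pieces. An edge is *weak* if no piece, of any colour, contains both its ends. There are at most $\omega n$ weak edges.

**Lemma 6.** *Let $n\ge M$, and let $X\subseteq V$ satisfy $|X|\le n/M$.*

*(a) For at least half of the vertices $v$, some schedule covers $X$ and all pieces containing $v$.*

*(b) For every vertex $v_0$, some two-period schedule covers $X$ and all pieces containing $v_0$.*

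*Proof.* Form $H_i$ from $G_i$ by adding, for each piece $Y$ of colour $i$, a new vertex adjacent exactly to $Y$. We call it the *apex* of $Y$. The terminals of $H_i$ are the apexes and the vertices of $X$. There are at most $2n/M$ of them.

*The random choices.* Let $p=1/(3s)$ and $q=1/(20s^2)$. Put each vertex of $V$ independently into at most one of the $3s$ sets $W_i,D_i,D_i'$, $i\in[s]$. It enters each $D_i$ and each $D'_i$ with probability $p$. It enters each $W_i$ with probability $q$ if it lies in $X$, and with probability $p$ otherwise. Each apex of $H_i$ enters $W_i$ independently with probability $q$.

Independently of these sets, choose $v\in V$ uniformly. If $v\notin X$, choose a uniformly random terminal neighbour $z_i$ of $v$ in each $H_i$ where one exists. Let $R$ be the set of those $z_i$ that lie in $V$. They are distinct for distinct $i$, since the edge $vz_i$ has colour $i$. Put $R_i=R\setminus\{z_i\}$, or $R_i=R$ if $z_i$ is undefined.

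Consider the following conditions.

1. The vertex $v$ is not in $X$.
2. The vertex $v$ fails in none of the graphs $H_i$, in the sense of Lemma 5.
3. No vertex of $R$ lies in $W_1\cup\dots\cup W_s$.
4. For every $i$ and every piece $Y$ of colour $i$, the set $D_i$ contains a connected dominating set $D(Y)$ of $G_i[Y\setminus R_i]$, and $D_i'$ contains a connected dominating set $D'(Y)$ of $G_i[Y\setminus R]$.

The first is violated with probability at most $1/M$. By Lemma 5, the second is violated with probability at most $4s/(pqM)=0.024$. The third is violated with probability at most $s^2q=0.05$.

For the fourth, condition on $v$ and the $z_i$. All the graphs involved are $(k-s)$-expanders, and $\lfloor(k-s)p/8\rfloor\ge4\log n$. By Lemma 4, this condition is violated with probability at most $2sn\cdot n^{-4}$. So all four conditions hold with probability greater than $1/2$. Assume that they do.

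*The cores.* If $z_i$ is undefined, put $K_i=\emptyset$. Otherwise, let $L_i$ be the vertex set of the component of $z_i$ in $H_i[W_i+z_i]$. By condition 2, $L_i$ dominates every terminal neighbour of $v$ in $H_i$. If $v$ lies in a piece of colour $i$, add the apex of that piece to $L_i$. The set $L_i$ remains connected, and by condition 3 it avoids $R_i$.

Obtain $K_i$ from $L_i$ by replacing each apex with the set $D(Y)$ of its piece $Y$. Outside $R_i$, the set $D(Y)$ dominates every neighbour of that apex. Hence $K_i$ is connected in $G_i$, and it dominates every vertex of $V\setminus R_i$ that $L_i$ dominates in $H_i$. Moreover,
$$
K_i\subseteq(W_i\cup D_i\cup\{z_i\})\setminus R_i ,
$$
so $K_1,\dots,K_s$ are disjoint.

Apply Observation 2 to these sets. Every vertex of $R$ lies in its own core. Every vertex $u\in X$ is a terminal neighbour of $v$ in the colour of $uv$. Every piece containing $v$ is dominated by its apex, which was placed in $L_i$. Thus the schedule covers $X$ and all pieces containing $v$. As $v$ was uniform, this proves (a).

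For (b), add the cores $D'(Y)$ for the pieces $Y$ containing $v_0$. There is at most one in each colour. They lie in distinct sets $D'_i$ and avoid $R$, so they are disjoint from each other and from all the $K_i$. Observation 2 applies again. ∎

We can now prove the main result. The rank bound in its proof is a special case of the argument behind Alon's partite set-pair theorem [2]. Bucić, Korándi and Sudakov [5] used a bound of this kind to cover graphs of minimum degree at least $(1-2^{-s})n$ by trees of distinct colours, which in their setting may overlap.

**Theorem 1.** *There is an absolute constant $C$ such that every $s$-colouring of $K_n$ has*

*(a) a complete schedule if $n\ge Cs^{10}2^s$;*

*(b) a complete two-period schedule if $n\ge Cs^{10}$.*

*Proof.* We have $\Delta=O(s^9\log n+s^6\log^2n)$. At $n=Cs^{10}2^s$ and at $n=Cs^{10}$, this is $O(s^{10}\log^2C)$. Also, $\Delta/n$ decreases in $n$ for $n\ge8$. For a large enough $C$ we therefore have $n\ge2^{s+2}\Delta$ in case (a), and $n\ge4\Delta$ in case (b).

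(a) Let $X$ be the set of vertices incident with more than $\Delta$ weak edges. Then $|X|\le2\omega n/\Delta=n/M$.

For each colour $i$, choose $x_i\colon V\to\mathbb R$ so that two distinct vertices have the same value exactly when they lie in the same piece of colour $i$. Define a $V\times V$ matrix by
$$
B_{uv}=\prod_{i=1}^s\bigl(x_i(u)-x_i(v)\bigr)=\sum_{I\subseteq[s]}\ \prod_{i\in I}x_i(u)\prod_{i\notin I}\bigl(-x_i(v)\bigr).
$$
The first expression shows that $B_{uv}\neq0$ exactly when $uv$ is a weak edge. The second shows that $B$ has rank at most $2^s$.

Among the rows indexed by $V\setminus X$, choose at most $2^s$ that span all the others. Each has at most $\Delta$ nonzero entries. So, outside a set of at most $2^s\Delta\le n/4$ columns, every row indexed by $V\setminus X$ vanishes. In other words, at least three quarters of the vertices $v$ have no weak edge to $V\setminus X$.

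One of these vertices $v$ also satisfies Lemma 6(a). Every vertex outside $X+v$ shares a piece with $v$. Such vertices exist, so $v$ itself lies in a piece. The schedule of Lemma 6(a) is therefore complete.

(b) Some vertex $v_0$ is incident with at most $2\omega$ weak edges. Let $X$ consist of $v_0$ and the other ends of these edges. Then $|X|\le2\omega+1\le n/M$. Every vertex outside $X$ shares a piece with $v_0$, so Lemma 6(b) gives a complete two-period schedule. ∎

Together with Propositions 1 and 2, this gives the following.

**Corollary 1.** *As $s\to\infty$, we have $n_0(s)=2^{s+\Theta(\log s)}$. For $Cs^{10}\le n\le\gamma2^s$, every $s$-colouring of $K_n$ can be completely scheduled in two periods, and some colouring cannot be completely scheduled in one.*

## 5 A structured case solvable in expected polynomial time

The only step above that is not evidently efficient is the search for a violating set in Lemma 3. It can be replaced by an approximate search, at the price of one more factor of $s$.

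**Proposition 4.** *There is an absolute constant $C'$ with the following property. Consider instances of the STSWSN-PC on a complete graph with $n\ge C's^{11}2^s$ vertices, in which every edge is free in some slot. For these instances, a solution of value zero can be found in expected polynomial time.*

*Proof.* Leighton and Rao [13] give a polynomial-time algorithm with the following guarantee. In a graph with at most $n$ vertices, it finds a non-empty set $A$ containing at most half of the vertices, for which the number of leaving edges divided by $|A|$ is within a factor $\beta\log n$ of the minimum. Here $\beta$ is an absolute constant.

In Lemma 3, split a part whenever this algorithm returns a ratio below $\beta k\log n$. The final parts with at least two vertices are still $k$-expanders. The values of $\omega$ and $\Delta$ grow by the factor $\beta\log n$, and the inequality $n\ge2^{s+2}\Delta$ holds when $C'$ is large enough.

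Define $X$ as in Theorem 1(a), and make the random choices of Lemma 6. A sampled set contains a connected dominating set exactly when one of its components is dominating. So all cores can be computed in polynomial time.

With probability at least $1/2-1/4$, the four conditions hold and $v$ has no weak edge to $V\setminus X$. The resulting schedule is then complete. Repeat until this happens, and fill any empty slots by detaching leaves. ∎

We leave two questions open. $(i)$ What is the polynomial factor in $n_0(s)$? In particular, is the order $s2^s$ of Proposition 1 correct? $(ii)$ If colours may be repeated freely, Theorem 1 gives a partition into at most $s$ monochromatic trees for $n\ge Cs^{10}2^s$, and into at most $2s$ for $n\ge Cs^{10}$. Do $s$ trees suffice for all $n$ above some bound that is subexponential in $s$?

## References

[1] P. Adasme. Optimal sub-tree scheduling for wireless sensor networks with partial coverage. *Computer Standards & Interfaces* 61 (2019).

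[2] N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory Ser. A* 40 (1985).

[3] D. Bal and L. DeBiasio. Partitioning random graphs into monochromatic components. *Electron. J. Combin.* 24 (2017), P1.18.

[4] M. Barbato and N. Bianchessi. On the complexity of sub-tree scheduling for wireless sensor networks with partial coverage. arXiv:2301.00739 (2023).

[5] M. Bucić, D. Korándi and B. Sudakov. Covering graphs by monochromatic trees and Helly-type results for hypergraphs. *Combinatorica* 41 (2021).

[6] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms* 13 (2017).

[7] T. M. Chan. Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees. *Inform. Process. Lett.* 67 (1998).

[8] L. DeBiasio, Y. Kamel, G. McCourt and H. Sheats. Generalizations and strengthenings of Ryser's conjecture. *Electron. J. Combin.* 28 (2021). arXiv:2009.07239.

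[9] P. Erdős, A. Gyárfás and L. Pyber. Vertex coverings by monochromatic cycles and trees. *J. Combin. Theory Ser. B* 51 (1991).

[10] P. E. Haxell and Y. Kohayakawa. Partitioning by monochromatic trees. *J. Combin. Theory Ser. B* 68 (1996).

[11] R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. *J. ACM* 51 (2004).

[12] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42 (1995).

[13] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46 (1999).
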